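\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\expec}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Sob}{Sob}
\DeclareMathOperator{\Clo}{Clo}
\DeclareMathOperator{\Tot}{Tot}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\sm}{\setminus}
\newcommand{\real}{\mathbf{R}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\XcplA}{X_{D\sm A}}

\title{A least-squares proof that Dirac tests yield\\
  sensitivity measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Mazo's theory of global sensitivity analysis rests on one theorem.
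  Take a nonnegative functional that vanishes exactly at the Dirac
  measures, and apply it to the conditional distribution of a model's
  output given some of the inputs. The expectation of the result is
  zero if and only if those inputs determine the output. Here we read
  both implications off a single bias--variance identity for the
  arctangent of the output. The proof selects no atoms, integrates
  over no graph, and needs no separate converse. The inputs may have
  any joint distribution and the output need have no moments. Short
  proofs of the conditional form of the theorem and of the link with
  Sobol indices are also given.
\end{abstract}

\section{Introduction}
\label{sec:intro}

One purpose of global sensitivity analysis is to find the inputs that
a model can do without. The model is a function $f$, its inputs form a
random vector $X$, and its output is $Y=f(X)$. A group $A$ of inputs
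can be dropped if $Y$ is almost surely a function of the vector $Z$ of
the other inputs.

When $Y$ is square integrable, such groups are detected by the total
index $\expec\var(Y|Z)$. The main theorem of
Mazo~\cite[Theorem~1]{mazo} replaces the variance by an arbitrary
\emph{Dirac test}, that is, a nonnegative functional that vanishes at
the Dirac measures and nowhere else.

\subsection{The known arguments}
\label{sec:known}

The work in that theorem is to pass from a property of each
conditional distribution (it is a Dirac measure) to a property of the
pair $(Y,Z)$ (one Borel function $g$ satisfies $Y=g(Z)$ almost
surely), and back. The same passage occurs in the study of dependence
measures. Two routes are common.

\begin{description}
\item[Through atoms] One defines $g(z)$, off a null set, as the atom
  of the conditional distribution given $Z=z$. One then shows that $g$
  is measurable, then that $Y=g(Z)$, and finally one proves the
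  converse. This is the route of the supplement to~\cite{mazo}, where
  the atom is written as an integral. Measurability is obtained from
  preimages in~\cite[Section~C.2]{dgs} and~\cite[Remark~A.2]{hds}; the
  latter is the briefest treatment of the direct implication that we
  know. The last two steps evaluate a conditional distribution at the
  set $\set{g(Z)}$, which moves with $Z$. Since the definition covers
  fixed sets only, they call for the disintegration formula or a
  substitute.
\item[Through thresholds] One starts from
  $\Pr\set{Y\le t|Z}\in\set{0,1}$, shows for each $t$ that this
  conditional probability equals $\one{Y\le t}$ almost surely, and
  assembles the thresholds to conclude that $Y$ is a function of $Z$.
  The converse is again separate. See~\cite[Proposition~4.2]{li},
  which follows~\cite{dno}, and~\cite{ac} for a related argument.
\end{description}

\subsection{Why not use the variance?}

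For the total index none of these steps is needed, because
$\expec\var(Y|Z)$ is the least mean squared error with which a
function of $Z$ predicts $Y$. Now all Dirac tests have the same zeros,
and so it is enough to settle one of them. The only obstacle to
choosing the variance is that $Y$ may lack moments, and it disappears
when $Y$ is replaced by $\arctan Y$.

Both the least-squares property of the conditional mean and the use of
the arctangent to make a variable bounded are textbook devices. The
closest argument we know is a step in a proof of Dette and
Han~\cite{dh}. For $Y$ with a continuous distribution function $F$,
they express functional dependence as $\var(F(Y)|Z)=0$ and return to
$Y$ through the almost sure identity $Y=F^{-1}(F(Y))$. Unlike $F$, the
arctangent is always injective. Its variance is therefore a Dirac test
on all distributions, with no exceptional set to track.

\subsection{Main contributions}

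We prove Mazo's theorem, in its full generality, from one identity.
The function $g$ is given by a formula that is Borel and defined
everywhere, whether or not $A$ can be dropped. Only two fixed bounded
functions are integrated against the conditional distribution, and the
two implications come together. What we contribute is this reduction
and the steps it saves; the ingredients are classical.

Section~\ref{sec:measures} contains the theorem and its complete
proof. Two complements follow: the conditional form of the theorem in
Section~\ref{sec:conditional}, and the recovery of Sobol indices in
Section~\ref{sec:sobol}. Section~\ref{sec:conclusion} concludes.

\section{Sensitivity measures}
\label{sec:measures}

The setting of~\cite{mazo} is recalled first. The theorem comes next,
and two examples close the section.

\subsection{Definitions}

Fix a Borel function $f:\real^d\to\real$ and a random vector $X$ in
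$\real^d$, and put $D=\set{1,\dots,d}$. For $A\subset D$ write
$X_A=(X_i)_{i\in A}$, with $X_\emptyset$ a constant. Call $A$
\emph{superfluous} if $f(X)=g(\XcplA)$ almost surely for some real
Borel function $g$.

\begin{definition}[sensitivity measure]
  A sensitivity measure is a map from the subsets of $D$ to
  $[0,\infty)$ whose zeros are exactly the superfluous sets.
\end{definition}

\begin{definition}[Dirac test]
  A Dirac test is a nonnegative functional $\phi$ on the probability
  measures on $\real$ whose zeros are exactly the Dirac measures.
\end{definition}

Given $A$, write $Y=f(X)$ and $Z=\XcplA$, and let $(Q_z)$ be any
version of the conditional distribution of $Y$ given $Z$. Thus each
$Q_z$ is a probability measure on $\real$ and, for every bounded Borel
function $u$,
\begin{equation}
  \label{eq:kernel}
  z\mapsto\int u\,\diff Q_z \ \text{ is Borel, and }\
  \int u\,\diff Q_Z=\expec(u(Y)|Z)\ \text{ almost surely.}
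\end{equation}
(For indicators this is the definition. It extends by linearity and
uniform limits.) Put $\phi_A(z)=\phi(Q_z)$.

\subsection{The theorem and its proof}

As in~\cite{mazo}, the statement takes for granted that the
expectations in it exist and are finite. Finiteness plays no part in
the proof.

\begin{theorem}[Mazo]
  \label{thm:main}
  For every Dirac test $\phi$, the map
  $\tau(A)=\expec\phi_A(\XcplA)$ is a sensitivity measure.
\end{theorem}

\begin{proof}
  Fix $A$. Let $m(z)$ and $v(z)$ be the mean and the variance of the
  function $\arctan$ under $Q_z$. By~\eqref{eq:kernel} they are Borel,
  and $m(Z)$ and $v(Z)$ are the conditional mean and variance of
  $\arctan Y$ given $Z$. So, for every Borel $g$, expanding the square
  given $Z$ yields
  \begin{equation}
    \label{eq:key}
    \expec\bigl[(\arctan Y-\arctan g(Z))^2\bigr]
    =\expec v(Z)+\expec\bigl[(m(Z)-\arctan g(Z))^2\bigr].
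  \end{equation}
  The left side is zero if and only if $Y=g(Z)$ almost surely, and the
  last term is zero for $g=\tan m$. Hence $A$ is superfluous if and
  only if $\expec v(Z)=0$.

  Now $v(z)=0$ says that $\arctan$ is $Q_z$-almost surely constant,
  that is, that $Q_z$ is a Dirac measure. The nonnegative functions
  $v$ and $\phi_A$ therefore have the same zeros, and $\expec v(Z)=0$
  if and only if $\tau(A)=0$.
\end{proof}

\begin{remark}
  Here are the two routine verifications. First, $h=\arctan g(Z)$ is a
  bounded function of $Z$, so that
  \begin{equation*}
    \expec((\arctan Y-h)^2|Z)=v(Z)+m(Z)^2-2h\,m(Z)+h^2,
  \end{equation*}
  whose expectation is~\eqref{eq:key}. Second, the functions
  $\pi/2\pm\arctan$ are strictly positive and so have strictly
  positive integrals. Thus $|m|<\pi/2$, and $\tan m$ is defined
  everywhere.
\end{remark}

\subsection{Examples}

The first example shows the role of the arctangent.

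\begin{example}
  Let $f(x_1,x_2)=x_1$, let $X_1$ be standard Cauchy, and take
  $A=\set{2}$. The output is not integrable, so the usual
  least-squares theory does not apply to it. With $Q_z=\delta_z$ the
  proof gives $m=\arctan$, $v=0$ and $g(z)=z$.
\end{example}

The second shows that the finiteness of $\tau$ does have to be taken
for granted.

\begin{example}
  \label{ex:infinite}
  Let $\phi(Q)$ be the variance of $Q$ if $Q$ has a finite second
  moment, and $1$ otherwise. This is a Dirac test. Let
  $f(x_1,x_2)=x_1x_2$, with $X_1$ standard Cauchy and $X_2$ an
  independent fair sign. Then $\tau(\set{2})=\expec X_1^2=\infty$. The
  proof above still shows that the zeros of $\tau$ are the superfluous
  sets.
\end{example}

\section{From sensitivity measures to conditional ones}
\label{sec:conditional}

The other theorem of~\cite{mazo} presents $\tau$ as the expected
outcome of a factorial experiment. It follows from
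Theorem~\ref{thm:main} by taking expectations.

\begin{definition}[conditional sensitivity measure]
  A conditional sensitivity measure given $\XcplA$ is a family
  $\tau(B|\XcplA)$, $B\subset D$, of nonnegative $\XcplA$-measurable
  random variables such that $\tau(B|\XcplA)$ vanishes almost surely
  exactly when $A\cap B$ is superfluous.
\end{definition}

\begin{theorem}[Mazo]
  With $\phi$ and $\tau$ as in Theorem~\ref{thm:main}, the variables
  \begin{equation*}
    \tau(B|\XcplA)=
    \expec\bigl(\phi_{A\cap B}(X_{D\sm(A\cap B)})\big|\XcplA\bigr)
    \qquad(B\subset D)
  \end{equation*}
  form a conditional sensitivity measure, and
  $\expec\tau(D|\XcplA)=\tau(A)$.
\end{theorem}

\begin{proof}
  The variable $\tau(B|\XcplA)$ is nonnegative and
  $\XcplA$-measurable, and its expectation is $\tau(A\cap B)$. Apply
  Theorem~\ref{thm:main} to $A\cap B$ for the first claim, and take
  $B=D$ for the second.
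\end{proof}

\section{Back to Sobol indices}
\label{sec:sobol}

Sobol indices are identified with factorial effects
in~\cite[Proposition~2]{mazo} by means of alternating sums and
M\"obius inversion. Both can be avoided.

Suppose that the inputs are independent and that
$\expec f(X)^2<\infty$. The classical indices $\Sob$, $\Clo$ and
$\Tot$ are recalled in Appendix~\ref{sec:appendix}. For a set function
$\nu$ put $\Delta^{\ast i}\nu(B)=\nu(B)-\nu(B\cup\set{i})$, and let
$\Delta^{\ast A}$ be the composition of the $\Delta^{\ast i}$,
$i\in A$. The factorial effect of $A$ that gives all its weight to
$D\sm A$ is $I^\ast(A)=\Delta^{\ast A}\tau(D\sm A)$.

\begin{proposition}[Mazo]
  Let $\tau(A)=\expec\var(f(X)|\XcplA)$. Then $\Tot(A)=\tau(A)$,
  $\Clo(A)=\tau(D)-\tau(D\sm A)$ and, for $A\ne\emptyset$,
  $\Sob(A)=-I^\ast(A)$.
\end{proposition}

\begin{proof}
  Put $e_C(B)=\one{B\cap C=\emptyset}$. By~\eqref{eq:total} we have
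  $\tau=\sum_{C\ne\emptyset}\Sob(C)(1-e_C)$, which gives the first two
  claims. The operator $\Delta^{\ast i}$ annihilates constants and
  multiplies $e_C$ by $\one{i\in C}$. Hence, for $A\ne\emptyset$,
  \begin{equation*}
    -\Delta^{\ast A}\tau(B)=\sum_{A\subset C\subset D\sm B}\Sob(C).
  \end{equation*}
  Take $B=D\sm A$.
\end{proof}

The empty set has to be left out of the last claim, since
$I^\ast(\emptyset)=\tau(D)$ while $\Sob(\emptyset)=0$. Up to
complementation the $e_C$ are the unanimity games, and expanding a set
function in them is a standard device of game theory~\cite{shapley}.
At $B=\emptyset$ the last sum is the superset importance
of~\cite{liuowen}.

\section{Conclusion}
\label{sec:conclusion}

Dirac tests give indices with very different values, but with the same
zeros. To locate those zeros it is enough to look at the total index
of the bounded model $\arctan f$, and that index is a least-squares
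error. The proof also supplies the reduced model: whenever $A$ is
superfluous,
\begin{equation*}
  f(X)=\tan\expec(\arctan f(X)|\XcplA)\quad\text{almost surely},
\end{equation*}
whatever the test and the distribution of the inputs.

\appendix

\section{The classical indices}
\label{sec:appendix}

This appendix is used in Section~\ref{sec:sobol} only. If $X$ has
independent components and $\expec f(X)^2<\infty$, the
Hoeffding--Sobol decomposition~\cite{hoeffding,sobol} reads
$f(X)=\sum_{C\subset D}s_C(X_C)$. Its terms are square integrable and
uncorrelated, $s_\emptyset$ is constant, and
$\expec(s_C(X_C)|X_B)=0$ unless $C\subset B$. One defines
\begin{equation*}
  \Sob(A)=\var s_A(X_A),\quad
  \Clo(A)=\sum_{C\subset A}\Sob(C),\quad
  \Tot(A)=\sum_{C\cap A\ne\emptyset}\Sob(C).
\end{equation*}
The residual $f(X)-\expec(f(X)|\XcplA)$ is the sum of those $s_C(X_C)$
for which $C$ meets $A$. Taking its variance gives
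\begin{equation}
  \label{eq:total}
  \expec\var(f(X)|\XcplA)=\sum_{C\cap A\ne\emptyset}\Sob(C).
\end{equation}

\end{document}
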